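# One Shock Is Enough: Identifying Sequence-Space Jacobians with State-Dependent Local Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

An identified aggregate shock moves prices along one path, and is usually taken to reveal the effect of that path only. We show that in a micro-macro panel it can reveal the effect of every path. In a linearized heterogeneous-agent economy with observed micro states, state-dependent local projections (LPs) identify the response to a price path if and only if that path lies in the closed span of the time shifts of the observed price response. With an ARMA policy instrument and one market price, this span either is finite-dimensional or contains every path of the market price. We prove that infinite-dimensional heterogeneity generically produces the second case in equilibrium, and extend the result to several markets. One shock then identifies anticipation effects at all horizons and separates direct from indirect effects. With recursive decisions and a spanning condition, it also identifies the effects of alternative policy rules. We construct confidence sets that are valid whether or not identification holds, and derive the optimal rate of estimation.

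## 1 Introduction

State-dependent LPs are the standard tool for measuring how firms and households respond to aggregate shocks. David, Giacomini, Jiao and Wang (2026) show that in linearized heterogeneous-agent economies they recover a causal function of the micro state. That function is the total effect of one experiment. It does not say how much of the response is due to the interest rate and how much to income. Nor does it say what would happen if the change were announced in advance, or if the policy rule were different.

These questions concern the sequence-space Jacobian, which maps price paths to outcome paths (Auclert, Bardóczy, Rognlie and Straub, 2021). One shock appears to reveal one linear combination of its infinitely many columns. Accordingly, the exact counterfactuals of McKay and Wolf (2023) require policy news shocks at every horizon. With fewer shocks, the missing columns are supplied by a parametric model (Auclert, Rognlie and Straub, 2024; Caravello, McKay and Wolf, 2024).

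This paper shows that a micro panel and a single shock can identify all the columns, with no parametric model of preferences, technology or discounting. There are three contributions.

First, we characterize what one shock identifies. A unit observed $h$ periods after the shock faces the remainder $(p_h,p_{h+1},\dots)$ of the price response. Once its current state is held fixed, it behaves as if that remainder had just been announced. Each horizon is thus a new experiment, and the identified paths are exactly the closed span of these remainders (Theorem 1). With one market price, all of its paths are identified if and only if its response is not that of a finite-order ARMA process (Theorem 2).

Second, we show that heterogeneity itself delivers this condition. Suppose that each sector has infinitely many dynamic roots of its own. Market clearing passes them into prices. For all but countably many values of the feedback strength, one shock then identifies the Jacobians with respect to all market prices, even if the shock is AR(1) or purely transitory (Theorem 3). With recursive decisions and a spanning condition, the same data identify the effect of every policy path and rule (Proposition 1).

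Third, we determine the statistical cost. We give simultaneous confidence intervals that attain the minimax rate, up to a logarithmic factor, for every price response and every counterfactual path (Theorem 4). When the roots fill an interval, the optimal rate for a path of persistence $\lambda$ outside it is $T^{-u(\lambda)/4+o(1)}$, where $u$ is the harmonic measure of the interval in the unit disc (Theorem 5).

We maintain that the economy is linearized, expectations are rational, the shock acts through observed prices, and the micro state is observed. The last condition cannot simply be dropped (Remark 1).

The literature on causal LPs asks how to interpret and estimate the response to the observed shock (Gonçalves et al., 2024; Kolesár and Plagborg-Møller, 2025; Winkler, 2026; David et al., 2026; Ablay, Xu and Wang, 2026). We ask about shocks that are never observed. Manuel and Wolf (2026) enlarge the set of identified paths using changes in the policy rule, whereas we use no additional aggregate variation.

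Our moment conditions are a state-by-state, infinite-dimensional version of those of Barnichon and Mesters (2020), who use lagged shocks as instruments in forward-looking equations. The closest recent work is Liu, Plagborg-Møller and Tan (2026) and Cai (2026). They use identified shocks to estimate heterogeneous-agent blocks whose Jacobians depend on finitely many structural parameters. Our Jacobians are nonparametric.

It is well known that forward-looking coefficients are identified only under rich forcing dynamics or extra restrictions (Pesaran, 1981; Al-Sadoon and Zwiernik, 2019). Treating shifts of one trajectory as separate experiments is also familiar in control theory (Willems et al., 2005). The function theory behind Theorem 2 is due to Kronecker and to Douglas, Shapiro and Shields (1970), and Theorem 4 uses the modulus of continuity of Donoho and Liu (1991). What is new is the link to micro states, the equilibrium theorem and the sharp exponent.

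Section 2 works through an example. Section 3 treats identification, Section 4 treats estimation and inference, and Section 5 concludes. Longer proofs are in the Appendix.

## 2 A Simple Framework: DGPs and Identified Paths

Consider an industry whose firms face quadratic adjustment costs. Firm $i$ has an observed type $x_i$, drawn from a distribution $\nu$ with compact support in $(0,1)$. Its capital follows

$$K_{it}=x_iK_{i,t-1}+\sum_{k\ge0}a_k(x_i)^\top\mathbb E_tQ_{t+k}+\varepsilon_{it},\qquad a_k(x)=(\beta x)^k\,b(x).\tag{1}$$

Here $Q_t$ contains a subsidy and the output price, $\beta\in(0,1)$, and $b=(b^v,b^y)$ is continuous and positive. The econometrician does not know the form of $a_k$.

A shock moves the subsidy along $v_h=\rho^h$ and the price along $y_h$. Market clearing sets $y_h$ equal to $\gamma$ times the response of aggregate capital. Write $p=(v,y)$ and consider three data-generating processes (DGPs):

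- **DGP 1:** $\gamma=0$, so the price does not move.
- **DGP 2:** $\gamma\neq0$ and there are finitely many types.
- **DGP 3:** $\gamma\neq0$ and there are infinitely many types.

The usual LP conditions on the state before the shock. Instead, regress $K_{i,t+h}$ on the date-$t$ shock while holding $(x_i,K_{i,t+h-1})$ fixed. We call this the *current-state LP*. Its coefficient is

$$G_h(x)=\sum_{k\ge0}a_k(x)^\top p_{h+k}.$$

If $p_h=\sum_jc_j\lambda_j^h$, then $G_h=\sum_jA(\lambda_j)^\top c_j\lambda_j^h$, where $A(\lambda)=\sum_ka_k\lambda^k$. Each root of the price response therefore reveals the effect of an AR(1) path with that persistence.

Finitely many roots reveal finitely many values of $A$. But $A$ is analytic, so infinitely many values can determine it. Table 1 summarizes the consequences.

**Table 1: Price paths whose effects are identified**

| | DGP 1 | DGP 2 | DGP 3 |
|---|---|---|---|
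| State not fully observed | Multiples of $p$ | Multiples of $p$ | Multiples of $p$ |
| Current-state LP | Multiples of $p$ | A finite-dimensional space | Generically, $(v,0)$ and every path of the market price |

## 3 Identification of Counterfactual Responses

### 3.1 What One Shock Identifies

Let $\mathbb E_t$ denote expectation given agents' information about aggregates. Let $X_t$ be the shock. The vector $Q_t$ collects the aggregate variables that enter individual decisions, which we call prices. Paths are elements of $\ell^2$, with $\langle a,q\rangle=\sum_{k\geq 0}a_k^\top q_k$. The shift is $(Sq)_h=q_{h+1}$.

**Assumption 1 (Shock and prices).** The process $(X_t,Q_t)$ is adapted, has mean zero and is covariance stationary. Moreover, $\mathbb E_{t-1}X_t=0$, $\mathbb EX_t^2=1$ and $\sum_k\mathbb E|\mathbb E_tQ_{t+k}|^2<\infty$. The price response $p_h=\mathbb E[Q_{t+h}X_t]$ satisfies $|p_h|\le Cr^h$ for some $r<1$.

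Let $Z_{it}$ record the outcomes of unit $i$ and everything it carries into the next period. An outcome is a function $\varphi(Z_{it})$. We take $\varphi$ in a Banach space $\mathcal B$ that contains the constants and on which point evaluations are continuous.

Given the aggregates, $Z_{it}$ is Markov. Let $m_t\varphi(z)$ be the mean of $\varphi(Z_{it})$ given $Z_{i,t-1}=z$ and the aggregates up to date $t$. In this section the cross section is infinite, so $m_t$ is observed at each date.

**Assumption 2 (Linearized decision rules).**

$$m_t=P+\sum_{k\ge0}D_k\,\mathbb E_tQ_{t+k}+\eta_t.\tag{2}$$

Here $P$ is a bounded operator on $\mathcal B$. Each $D_k$ is a row of bounded operators that annihilate constants, and $\sum_k\|D_k\|^2<\infty$. For every $\varphi$ and $z$, the variable $\eta_t\varphi(z)$ has mean zero and finite variance, and is uncorrelated with $X_{t-h}$ for all $h\ge0$.

This is the form of a first-order perturbation solution. The operator $P$ is the steady-state transition, and $D_k$ is the effect of prices expected $k$ periods ahead. The term $\eta_t$ collects all other aggregate disturbances, with unrestricted loadings and serial correlation.

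Write $D[q]=\sum_kD_kq_k$. If a path $q$ is announced at date $0$, the transition at date $l$ is $P+D[S^lq]$. Differentiating the product of these transitions gives the state-dependent impulse response

$$g_h^q\varphi=\sum_{l=0}^hP^l\,D[S^lq]\,P^{h-l}\varphi.\tag{3}$$

The response function of David et al. (2026) is $g_h^p\varphi$. Averaging $g_h^q\varphi$ over the stationary distribution of states gives the sequence-space Jacobian applied to $q$.

A quantity is *identified* if it takes the same value for all $(P,D,\eta)$ that satisfy Assumption 2 and generate the observed law of $(X_t,Q_t,m_t)$. Define

$$\mathcal S(p)=\overline{\operatorname{span}}\{p,Sp,S^2p,\dots\}\subset\ell^2.$$

**Theorem 1 (Identified paths).** *Suppose Assumptions 1 and 2 hold.*

*(a) If $q\in\mathcal S(p)$, then $g_h^q$ is identified for every $h$.*

*(b) If $q\notin\mathcal S(p)$, then the identified set of $g_0^q\varphi(z)$ is $\mathbb R$, for every nonconstant $\varphi$ and every $z$.*

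*Proof.* (a) Take expectations in (2). The Cauchy–Schwarz inequality allows summing term by term, and iterated expectations give

$$P=\mathbb E[m_t],\qquad G_h:=\mathbb E[m_{t+h}X_t]=D[S^hp].\tag{4}$$

The map $q\mapsto D[q]$ is linear and continuous, so it is identified on $\mathcal S(p)$. That space is invariant under $S$, so every term of (3) is identified.

(b) Let $b\neq0$ be the component of $q$ orthogonal to $\mathcal S(p)$. Choose $z_1,z_2$ with $\varphi(z_1)\ne\varphi(z_2)$, and let $\Lambda\psi$ be the constant function $\psi(z_1)-\psi(z_2)$. For $\tau\in\mathbb R$, put

$$\tilde D_k=D_k+\tau\Lambda b_k^\top,\qquad\tilde\eta_t=\eta_t-\tau\Lambda\sum_kb_k^\top\mathbb E_tQ_{t+k}.$$

This leaves $m_t$ unchanged. The last sum has mean zero, and its covariance with $X_{t-h}$ is $\langle b,S^hp\rangle=0$. Hence Assumption 2 still holds. The value of $g_0^q\varphi(z)$ changes by $\tau\|b\|^2\{\varphi(z_1)-\varphi(z_2)\}$, which is arbitrary. ∎

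The operator $G_h$ is the current-state LP. Part (b) shows that no other use of the data identifies more paths.

**Remark 1 (The role of the micro state).** If one coordinate of the state may be unobserved, only multiples of $p$ have identified impact responses. To see this, take $b\perp p$ and introduce the latent state $U_t=\sum_kb_k^\top\mathbb E_tQ_{t+1+k}$. Add $\sum_kb_k^\top\mathbb E_tQ_{t+k}-U_{t-1}$ to the rule for an outcome, and subtract its realized value from $\eta_t$. This quantity is a forecast revision. It is uncorrelated with past shocks, and its covariance with $X_t$ is $\langle b,p\rangle=0$. The data are unchanged, while the impact response to $q$ moves by $\langle b,q\rangle$.

Thus the choice of state is harmless for the causal interpretation of an LP (David et al., 2026, Proposition 1), but it determines which counterfactuals can be learned.

### 3.2 Finite Order or Full Identification

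The *order* of a sequence $x$ is the dimension of $\operatorname{span}\{S^hx:h\ge0\}$. If the order is finite, the *roots* of $x$ are the zeros of the minimal polynomial $\Pi$ with $\Pi(S)x=0$. Square-summable sequences of finite order are exactly the impulse responses of stable ARMA processes.

We use the transforms

$$F_x(\zeta)=\sum_{h\ge0}x_h\zeta^{-h-1},\qquad A(\zeta)=\sum_{k\ge0}a_k\zeta^k.$$

Kronecker's theorem states that $x$ has finite order if and only if $F_x$ is rational. Its roots are then the poles of $F_x$.

Let $\mathbb D$ be the open unit disc. On the annulus $r<|\zeta|<1$, the coefficient of $\zeta^{-h-1}$ in $A^\top F_p$ is $\langle a,S^hp\rangle$. Hence

$$a\perp\mathcal S(p)\iff A^\top F_p\text{ extends holomorphically to }\mathbb D.\tag{5}$$

From now on $p=(v,y)$. The response $v$ of the policy instruments has finite order, and $y$ is the response of market prices. The *direct effect* of the shock is the response to $(v,0)$, and the *indirect effect* is the response to $(0,y)$.

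**Theorem 2 (Dichotomy).** *Suppose Assumptions 1 and 2 hold and $y$ is scalar.*

*(a) If $y$ has infinite order, then*

$$\mathcal S(p)=\mathcal S(v)\oplus\ell^2.\tag{6}$$

*The direct effect, the indirect effect and the response to every path of the market price are identified.*

*(b) If $y$ has finite order, then $\mathcal S(p)$ is finite-dimensional. If $y$ also shares a root with $v$, then neither the direct nor the indirect effect is identified.*

*Proof.* (a) Let $a=(a^v,a^y)\perp\mathcal S(p)$. Since $F_v$ is rational, (5) shows that $A^yF_y$ extends meromorphically to $\mathbb D$. If $A^y\not\equiv0$, then so does $F_y$. It is also holomorphic for $|\zeta|>r$, including at infinity. Hence it is rational, a contradiction. So $a^y=0$, and then $a^v\perp\mathcal S(v)$. Conversely, every such $a$ is orthogonal to $\mathcal S(p)$. Taking orthogonal complements gives (6).

(b) Now $p$ has finite order, and $\mathcal S(p)$ consists of the paths $\Pi(S)p$ with $\Pi$ a polynomial. The equation $\Pi(S)p=(v,0)$ requires $\Pi=1$ at the roots of $v$ and $\Pi=0$ at the roots of $y$. This is impossible at a common root. So $(v,0)\notin\mathcal S(p)$, and hence $(0,y)=p-(v,0)\notin\mathcal S(p)$. ∎

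For households, let $v$ be the real interest rate and $y$ be income. Under (a), one monetary shock identifies the decomposition studied by Kaplan, Moll and Violante (2018). It also identifies the whole matrix of intertemporal marginal propensities to consume out of aggregate income.

### 3.3 Economic Content of the Identifying Condition

Market prices are endogenous, so (6) should be derived from the economy and not assumed. With several prices, infinite order is also insufficient, because one price response could be a distributed lead of another. We now address both points.

There are $d$ sectors and $d$ market prices. Sector $j$ has stationary distribution $\pi_j$ and supplies the outcome $\varphi_j$. By (3), its aggregate response to $q$ is

$$(J_jq)_h=\sum_{l=0}^h\langle f_{j,h-l},S^lq\rangle,\qquad f_{j,n}=(\pi_jD_kP^n\varphi_j)_{k\ge0}.$$

The $f_{j,n}$ are the rows of the fake-news matrix of Auclert et al. (2021). Fix $r_0<r<1$, and suppose that $\|f_{j,n}\|\le Cr_0^n$ and that the roots of $v$ have modulus at most $r_0$. Market clearing is

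$$y=\gamma J(v,y),\qquad J=(J_1,\dots,J_d).\tag{7}$$

Market-specific elasticities are absorbed in the units of $\varphi_j$, so $\gamma$ is the overall strength of feedback.

Let $\ell_r^2=\{q:\sum_hr^{-2h}|q_h|^2<\infty\}$ and $J^yy=J(0,y)$. Let $\Gamma$ be the connected component of $0$ in the set of $\gamma\in\mathbb C$ for which $I-\gamma J^y$ is invertible on $\ell^2_r$. For $\gamma\in\Gamma$, equation (7) has a unique solution in $\ell_r^2$.

The dynamics of sector $j$ are summarized by $R_j(\zeta)=\sum_nf_{j,n}\zeta^{-n}$, whose singularities play the role of its roots. Call a function *regular at* a disc $\Delta$ if its restriction to a neighborhood of $\partial\Delta$ continues meromorphically to $\Delta$.

**Assumption 3 (Each sector has infinitely many roots of its own).** There is a compact set $\Sigma\subset\{|\zeta|\le r_0\}$, containing the roots of $v$, such that $\Omega=\mathbb D\setminus\Sigma$ is connected and every $R_j$ extends holomorphically to $\Omega$. For each $j$ there is an open disc $\Delta_j$ with $\partial\Delta_j\subset\Omega$ such that:

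(i) $R_i$ extends holomorphically to $\Omega\cup\Delta_j$ for all $i\neq j$;

(ii) $F_{J_j(v,0)}$ is not regular at $\Delta_j$.

The function in (ii) extends to $\Omega$ by equation (A.1) below. The assumption concerns partial equilibrium only, and it allows every sector to respond to every price.

When $d=1$, take $\Sigma=\{|\zeta|\le r_0\}$ and $\Delta_1=\{|\zeta|<r\}$. The assumption then says only that *the partial-equilibrium response $J(v,0)$ has infinite order*. When $d>1$, some distinction between sectors is needed, since identical sectors would have identical prices.

**Theorem 3 (Heterogeneity delivers identification).** *Suppose Assumptions 1–3 hold and $y$ solves (7). For all but countably many real $\gamma\in\Gamma$,*

$$\mathcal S(p)=\mathcal S(v)\oplus\ell^2(\mathbb R^d).$$

*The single shock $X_t$ therefore identifies its direct effect and its indirect effect through each market. It also identifies the response of every outcome, at every state and horizon, to every path of the $d$ market prices.*

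The proof is in Appendix A. Appendix D verifies Assumption 3 for DGP 3 and for its multi-sector version.

### 3.4 Policy Counterfactuals

Theorem 3 leaves out new paths of the instrument, such as forward guidance. These can be recovered from a feature of Euler equations: news about any future price affects today's decision rule only through tomorrow's decision rule.

Let the instrument be scalar, with $v\ne0$. Call decisions *recursive* if there is an unknown bounded linear map $\mathcal K$, acting on operators, such that

$$D^j_{k+1}=\mathcal KD_k^j\quad\text{for all }k\ge0\text{ and all prices }j,\text{ including the instrument.}$$

Let $\mathcal V$ be the closed span of the $D_k^j$ over all $k$ and all market prices $j$. Let $G^v_h=D[(S^hv,0)]$. Under (6), both objects are identified, so the spanning condition below concerns identified quantities only.

**Proposition 1 (All policy counterfactuals).** *Suppose Assumptions 1 and 2 and equation (6) hold, decisions are known to be recursive, and $G_h^v\in\mathcal V$ for all $h$. Then $g_h^q$ is identified for every $q\in\ell^2$ and every $h$. So is the equilibrium of (7) under any other instrument path or linear policy rule for which it is unique.*

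*Proof.* The identified operators $D_k^j$ determine $\mathcal K$ on $\mathcal V$, and $\mathcal K\mathcal V\subset\mathcal V$. Recursivity gives

$$G_h^v=v_hD_0^v+\mathcal KG^v_{h+1}.$$

Choose $h$ with $v_h\neq0$. Then $D_0^v$ is identified and lies in $\mathcal V$. The same follows for $D_k^v=\mathcal K^kD_0^v$. Thus (3) and $J$ are identified on all paths. Finally, $\gamma$ is identified from $y=\gamma Jp$, so every coefficient of the counterfactual equilibrium system is known. ∎

In model (1), $\mathcal K$ is multiplication by $\beta x$, and the spanning condition follows from the Weierstrass approximation theorem. In DGP 3, one AR(1) shock therefore generically identifies the effect of every subsidy rule.

## 4 Estimation and Inference

Fix an outcome $\varphi$ and a state $z$, and write $a_k=(D_k\varphi(z))^\top$. We study the impact responses $\theta(q)=\langle a,q\rangle$, from which (3) is built. With $G_h$ now denoting the scalar $G_h\varphi(z)$, equation (4) reads

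$$G=H_pa,\qquad(H_pa)_h=\sum_ka_k^\top p_{h+k}.$$

### 4.1 Estimator and Confidence Sets

**Algorithm 1.** Given a bound $M$ on $\|a\|$:

1. At each date, estimate $m_t\varphi(z)$ by a cross-sectional regression of $\varphi(Z_{it})$ on $Z_{i,t-1}$. Call the result $\widehat m_t$.
2. For $h\le(\log T)^2$, compute $\widehat G_h=(T-h)^{-1}\sum_t\widehat m_{t+h}X_t$ and $\widehat p_h=(T-h)^{-1}\sum_tQ_{t+h}X_t$. Set both to zero at longer horizons.
3. With $\epsilon_T=(\log T)^3/\sqrt T$, form
$$\widehat{\mathcal A}=\{\tilde a:\|\tilde a\|\le M,\ \|\widehat G-H_{\widehat p}\tilde a\|\le\epsilon_T\}.$$
4. Report the interval $\mathcal I(q)=\{\langle\tilde a,q\rangle:\tilde a\in\widehat{\mathcal A}\}$, with its midpoint as the estimate.

**Assumption 4 (Sampling).** We have $\|a\|\le M$, and $\mathbb E|\widehat p_h-p_h|^2+\mathbb E|\widehat G_h-G_h|^2\le C/T$ for all $h\le(\log T)^2$.

This is the usual root-$T$ accuracy of LPs. Two conditions suffice for it. The first is that $X_tQ_{t+h}$ and $X_tm_{t+h}\varphi(z)$ have absolutely summable autocovariances, uniformly in $h$. The second is that the cross section is large enough for $\mathbb E[X_t^2\{\widehat m_{t+h}-m_{t+h}\varphi(z)\}^2]=O(1/T)$.

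### 4.2 Asymptotic Properties

Define

$$\omega(q;\epsilon)=\max\{\langle a,q\rangle:\|a\|\le M,\ \|H_pa\|\le\epsilon\}.$$

By weak compactness, the maximum is attained and $\omega(q;\epsilon)\to M\operatorname{dist}(q,\mathcal S(p))$ as $\epsilon\to0$. The limit is zero exactly on identified paths.

**Theorem 4 (Validity and optimality).**

*(a) Uniformly over DGPs that satisfy Assumptions 1, 2 and 4 with given constants, the following event has probability tending to one:*

$$\theta(q)\in\mathcal I(q)\quad\text{and}\quad|\mathcal I(q)|\le4(\log T)^3\,\omega(q;T^{-1/2})\qquad\text{for all }q\in\ell^2.$$

*(b) Fix a geometrically decaying $p$ and any $q$. For each $T$, there are two DGPs with price response $p$ that satisfy these assumptions with constants independent of $T$, and under one of which any given estimator errs by at least $\frac12\omega(q;T^{-1/2})$ with probability at least $1/4$. This holds even if $p$ is known and the cross section is infinite.*

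The procedure needs no knowledge of the order of $p$. If $q=\sum_hc_hS^hp$ is a finite combination of shifts, then $\omega(q;\epsilon)\le\|c\|\epsilon$, so the rate is root-$T$ up to logarithms. For other paths, the rate depends on the location of the roots.

**Assumption 5 (A continuum of roots).** The responses are scalar, with

$$v_h=\rho^h,\qquad y_h=\int_Ex^h\,d\mu(x)+c\rho^h+e_h.$$

Here $E\subset(-1,1)$ is a nondegenerate compact interval and $\rho\in(-1,1)\setminus E$. The measure $\mu$ is finite and positive, and its absolutely continuous part has positive density almost everywhere on $E$. The sequence $e$ has finite order and no root at $\rho$.

Appendix D derives this form as an equilibrium of model (1). Let $u$ be the harmonic function on $\mathbb D\setminus E$ with boundary values $1$ on $E$ and $0$ on the unit circle.

**Theorem 5 (The optimal rate).** *Suppose Assumptions 1 and 5 hold. Let $\lambda\in(-1,1)\setminus E$ not be a root of $e$, and let $q$ be one of the following:*

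*(i) the market-price path $(\lambda^h)_{h\ge0}$;*

*(ii) news of a unit change in the market price at a fixed horizon $k$, with $\lambda=0$;*

*(iii) the direct-effect path $(v,0)$, with $\lambda=\rho$ and $c\ne0$.*

*Then $\omega(q;\epsilon)=\epsilon^{u(\lambda)/2+o(1)}$ as $\epsilon\to0$. The minimax rate for $\theta(q)$ is therefore $T^{-u(\lambda)/4+o(1)}$, and Algorithm 1 attains it.*

The exponent approaches $1/4$ as the persistence of the counterfactual approaches the economy's own roots. It approaches zero as the change becomes permanent. For news, it does not depend on the horizon $k$. These rates are slow, so intervals for paths far from the observed ones should be expected to be wide in short panels.

## 5 Conclusion

State-dependent LPs carry more information than the response to the shock on which they are run. Conditioning on the current micro state turns each horizon into a separate experiment. In an economy with infinite-dimensional heterogeneity, market clearing generically makes these experiments rich enough to identify the Jacobian with respect to every market price. In that setting one shock is enough for identification, and the length of the panel is what limits precision. Rates for the recursive extrapolation in Proposition 1, and the treatment of information frictions, remain open.

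## Appendix

### A Proof of Theorem 3

Throughout, $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex sequences.

**Step 1: The equilibrium in transforms.** For $q\in\ell_r^2$, we have $\sum_lr^{-2l}\|S^lq\|^2\le\|q\|_{\ell_r^2}^2/(1-r^2)$. Also,

$$r^{-h}|(J_jq)_h|\le C\sum_{l\le h}(r_0/r)^{h-l}\,r^{-l}\|S^lq\|.$$

By Young's inequality, $J$ is bounded on $\ell_r^2$. Hence $w(\gamma)=(I-\gamma J^y)^{-1}J(v,0)$ is holomorphic on $\Gamma$. It satisfies $w=J(v,\gamma w)$, and $y=\gamma w$.

For $r<|\zeta|<1$, the $k$th entry of $\sum_l\zeta^{-l-1}S^lq$ is $\zeta^kF_q(\zeta)-t_q(\zeta)_k$, where

$$t_q(\zeta)_k=\sum_{i<k}\zeta^{k-1-i}q_i.$$

Since $t_q(\zeta)=S^*(I-\zeta S^*)^{-1}q$, it is holomorphic on $\mathbb D$ with values in $\ell^2$. Write $R_{j,k}$ for the $k$th entry of $R_j$, and put $\Theta_j(\zeta)=\sum_k\zeta^kR_{j,k}(\zeta)^\top$. The convolution that defines $J_j$ gives

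$$F_{J_jq}(\zeta)=\Theta_j(\zeta)F_q(\zeta)-\langle R_j(\zeta),t_q(\zeta)\rangle.\tag{A.1}$$

Split $\Theta_j=(\Theta_j^v,\Theta_j^y)$, and stack the rows $\Theta_j^y$ in the $d\times d$ matrix $\Theta^y$. Taking $q=(v,\gamma w)$ yields

$$\{I-\gamma\Theta^y(\zeta)\}F_w(\zeta)=n(\zeta,\gamma),\qquad n_j=\Theta_j^vF_v-\langle R_j,t_{(v,\gamma w)}\rangle.\tag{A.2}$$

The matrix and the right side are holomorphic on $\Omega\times\Gamma$. By Assumption 3(i), for $i\ne j$ the coefficients and right side of equation $i$ are meromorphic in $\zeta$ on $\Omega\cup\Delta_j$.

Fix $\zeta_0\in\Omega$, and remove from $\Gamma$ the at most $d$ zeros of $\gamma\mapsto\det\{I-\gamma\Theta^y(\zeta_0)\}$. The remaining set $\Gamma'$ is open, is connected and contains $0$. For $\gamma\in\Gamma'$, equation (A.2) extends $F_w$ meromorphically to $\Omega$.

**Step 2: The roots survive market clearing.** Let $\mathcal N_j$ be the set of $\gamma\in\Gamma'$ for which $F_{w_j}$ is regular at $\Delta_j$. We show that $\mathcal N_j$ is countable.

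Fix $\gamma_0\in\Gamma'$. The zeros of $\det(I-\gamma_0\Theta^y)$ are isolated in $\Omega$. We can therefore choose a circle $\mathcal C$ that avoids them, is concentric with $\partial\Delta_j$, and is close enough that the closed annulus between the two circles lies in $\Omega$. The determinant remains nonzero on $\mathcal C$ for all $\gamma$ in a disc $\mathcal U\subset\Gamma'$ around $\gamma_0$. So the moments

$$c_h(\gamma)=\frac1{2\pi i}\oint_{\mathcal C}\zeta^hF_{w_j}(\zeta)\,d\zeta$$

are holomorphic on $\mathcal U$.

Near $\mathcal C$, Cauchy's formula gives $F_{w_j}=F_{\rm in}+F_{\rm out}$. The first term is holomorphic inside $\mathcal C$. The second is holomorphic outside $\mathcal C$ and equals $\sum_hc_h\zeta^{-h-1}$ near infinity. Hence $\gamma\in\mathcal N_j$ if and only if $F_{\rm out}$ is rational. By Kronecker's theorem, this means that for some $k$ all $k\times k$ minors of the Hankel matrix $(c_{h+l}(\gamma))_{h,l\geq 0}$ vanish.

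If for some $k$ all these minors vanish identically on $\mathcal U$, then $\mathcal U\subset\mathcal N_j$. Otherwise, for each $k$ some minor is a nonzero holomorphic function, and $\mathcal U\cap\mathcal N_j$ is countable.

These two alternatives partition $\Gamma'$ into two open sets. By Assumption 3(ii), $0\notin\mathcal N_j$, so the second set is nonempty. Since $\Gamma'$ is connected, that set is all of $\Gamma'$. Covering $\Gamma'$ by countably many discs proves the claim.

**Step 3: No nontrivial annihilator.** Let $\gamma\in\Gamma'\setminus\bigcup_j\mathcal N_j$ be real and nonzero, and let $a\perp\mathcal S(p)$. By (5),

$$(A^y)^\top F_w=n_0\tag{A.3}$$

for some $n_0$ meromorphic on $\mathbb D$. This identity holds on the annulus, and hence on the connected set $\Omega$.

Suppose $A^y\not\equiv0$. Write $(A^y)^\top=\xi^\top(I-\gamma\Theta^y)$ with $\xi$ meromorphic on $\Omega$, and choose $j$ with $\xi_j\not\equiv0$. Replace equation $j$ of (A.2) by (A.3). The determinant is multiplied by $\xi_j$, so it is still not identically zero.

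All coefficients and right sides of the new system are meromorphic on $\Omega\cup\Delta_j$. By Cramer's rule, so is $F_w$. This contradicts $\gamma\notin\mathcal N_j$.

Hence $a^y=0$, and $\mathcal S(p)^\perp=\mathcal S(v)^\perp\oplus\{0\}$. The identification statements follow from Theorem 1. ∎

### B Proof of Theorem 4

Rescaling $a$ shows that $\omega(q;s\epsilon)\le s\,\omega(q;\epsilon)$ for $s\ge1$.

(a) Splitting a Hankel matrix into its antidiagonals gives $\|H_x\|\le\sum_h|x_h|$. Both $p_h$ and $G_h$ are $O(r^h)$. With Assumption 4, this yields

$$\mathbb E\|H_{\widehat p}-H_p\|+\mathbb E\|\widehat G-G\|=O\{(\log T)^2/\sqrt T\}.$$

By Markov's inequality, with probability $1-O(1/\log T)$,

$$\|\widehat G-G\|+M\|H_{\widehat p}-H_p\|\le\epsilon_T.$$

On this event $a\in\widehat{\mathcal A}$, which gives coverage for all $q$.

Now let $b$ be half the difference of two elements of $\widehat{\mathcal A}$. Then $\|b\|\le M$ and $\|H_{\widehat p}b\|\le\epsilon_T$, so $\|H_pb\|\le2\epsilon_T$. Therefore

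$$|\mathcal I(q)|\le2\omega(q;2\epsilon_T)\le4(\log T)^3\omega(q;T^{-1/2}).$$

(b) Let $2a$ attain $\omega(q;T^{-1/2})$. Let $X_t$, $\xi_t$ and $\varepsilon_{it}$ be independent standard normal variables, and set

$$Q_t=\sum_hp_hX_{t-h},\qquad Z_{it}=\pm\sum_ka_k^\top\mathbb E_tQ_{t+k}+\xi_t+\varepsilon_{it}.$$

Take $\mathcal B$ to be the affine functions and $\varphi(z)=z$. Assumptions 1 and 2 hold for both signs. So does Assumption 4, by the formula for Gaussian fourth moments.

Given the entire path of $X$, the sign enters the data only through

$$m_t\varphi=\pm\sum_h(H_pa)_hX_{t-h}+\xi_t,\qquad t=1,\dots,T.$$

The Kullback–Leibler divergence between the two laws is therefore at most $2T\|H_pa\|^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two values of $\theta(q)$ differ by $\omega(q;T^{-1/2})$. So the two probabilities of an error of at least half this amount sum to at least $1/2$. ∎

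### C Proof of Theorem 5

Let $\mathcal H^2$ be the space of power series with square-summable coefficients. In both lemmas, $\sigma$ is a probability measure on $E$ whose absolutely continuous part has positive density almost everywhere.

The first lemma is a version of the two-constants theorem (Ransford, 1995). The self-consistent orthogonality in the second is familiar from rational approximation of Markov functions (Baratchart, Stahl and Wielonsky, 2001).

**Lemma 1.** *For $\zeta_0\in\mathbb D\setminus E$ and $\tau>0$, there are a constant $C$ and a neighborhood of $\zeta_0$ on which $|A|\le C\delta^{u(\zeta_0)-\tau}$, whenever $\|A\|_{\mathcal H^2}\le1$ and $\int|A|^2d\sigma\le\delta^2\le1$.*

*Proof.* Assume $A\not\equiv0$ and $\tau<u(\zeta_0)$. For $s<1$ close to one, let $\varpi_\zeta$ be harmonic measure for the domain $\{|\zeta|<s\}\setminus E$. On this domain, $|A|\le C_0:=(1-s^2)^{-1/2}$.

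The restriction of $\varpi_{\zeta_0}$ to $E$ is absolutely continuous, and its mass tends to $u(\zeta_0)$ as $s\uparrow1$. We can therefore fix $s$ and a set $E'\subset E$ such that $\varpi_{\zeta_0}\le C_1\sigma$ on $E'$ and $\alpha:=\varpi_{\zeta_0}(E')\ge u(\zeta_0)-\tau/2$.

Since $\log|A|$ is subharmonic,

$$\log\frac{C_0}{|A(\zeta)|}\ge V(\zeta):=\int_{E'}\log\frac{C_0}{|A|}\,d\varpi_\zeta.$$

Jensen's inequality gives $V(\zeta_0)\ge-\frac\alpha2\log(C_1\delta^2/\alpha)$. The function $V$ is nonnegative and harmonic. By Harnack's inequality, $V\ge(1-\tau/2)V(\zeta_0)$ on a neighborhood of $\zeta_0$ that does not depend on $A$. Combining these bounds proves the lemma. ∎

**Lemma 2.** *There are real Blaschke products $B_n$ and numbers $\delta_n\to0$ such that:*

*(i) the sequence $(\int x^hB_n\,d\sigma)_{h\ge0}$ has $\ell^2$ norm at most $C\delta_n^2$;*

*(ii) $|B_n(\zeta)|=\delta_n^{u(\zeta)+o(1)}$ for each $\zeta\in\mathbb D\setminus E$;*

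*(iii) $\log\delta_{n+1}/\log\delta_n\to1$.*

*Proof.* For $x_1\le\dots\le x_n$ in $E$, let $W(\zeta)=\prod_j(\zeta-x_j)$ and $W^*(\zeta)=\prod_j(1-x_j\zeta)$. Map $(x_j)$ to the ordered zeros of the $n$th orthogonal polynomial of the measure $d\sigma/(W^*)^2$. This is a continuous map of a compact convex set into itself, so it has a fixed point by Brouwer's theorem.

At the fixed point, $B_n=W/W^*$ satisfies

$$\int B_n\psi\,d\sigma=0\quad\text{for all }\psi\in\mathcal R_n:=\{\text{polynomials of degree}<n\}/W^*.\tag{C.1}$$

Put $\delta_n^2=\int B_n^2d\sigma$. Each factor of $B_n$ has modulus bounded away from one on $E$, so $\delta_n\to0$.

(i) We use the orthogonal decomposition $\mathcal H^2=\mathcal R_n\oplus B_n\mathcal H^2$. Write a unit vector of $\mathcal H^2$ as $\Phi=\psi+B_n\Phi_1$, with $\psi\in\mathcal R_n$ and $\|\Phi_1\|\le1$. By (C.1),

$$\Big|\int\Phi B_n\,d\sigma\Big|=\Big|\int B_n^2\Phi_1\,d\sigma\Big|\le C\delta_n^2.$$

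Taking the supremum over $\Phi$ proves (i).

(ii) For $\zeta\in\mathbb D\setminus E$, the function $x\mapsto\{B_n(\zeta)-B_n(x)\}/(\zeta-x)$ belongs to $\mathcal R_n$. Hence

$$B_n(\zeta)\int\frac{B_n(x)}{\zeta-x}\,d\sigma(x)=\int\frac{B_n(x)^2}{\zeta-x}\,d\sigma(x).$$

Let $\ell=\operatorname{dist}(\zeta,E)$. The left side has modulus at most $|B_n(\zeta)|\delta_n/\ell$. Since $E$ is convex and $|\zeta-x|\le2$, a single rotation makes the real part of $1/(\zeta-x)$ at least $\ell/4$ for all $x\in E$. The right side therefore has modulus at least $\ell\delta_n^2/4$. It follows that

$$|B_n(\zeta)|\ge\ell^2\delta_n/4.\tag{C.2}$$

The function $U_n=\log|B_n|/\log\delta_n$ is positive and harmonic on $\mathbb D\setminus E$, and vanishes on the unit circle. By (C.2), $U_n\le1+o(1)$ uniformly on compact subsets of $\mathbb D\setminus E$.

For $\tau\in(0,1)$, the maximum principle on $\{u<1-\tau\}$ gives $U_n\le\{1+o(1)\}u/(1-\tau)$ there. Thus $\limsup U_n\le u$. Lemma 1 gives $\liminf U_n\ge u$, which proves (ii).

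(iii) On a circle $|\zeta|=s<1$ that encloses $E$, the mean of $\log|B_n|$ is $n\log s$. By bounded convergence, $n\log s/\log\delta_n$ tends to the mean of $u$ on that circle, which is positive. ∎

*Proof of Theorem 5.* Let $\Pi$ be the minimal polynomial of $e$, and let $\Pi_1(x)=(x-\rho)\Pi(x)$. Assumption 5 gives

$$(H_pa)_h=\int x^hA^y\,d\mu+\{A^v(\rho)+cA^y(\rho)\}\rho^h+(H_ea^y)_h.\tag{C.3}$$

The three targets are $A^y(\lambda)$, $a_k^y$ and $A^v(\rho)$.

*Upper bound.* Suppose $\|a\|\le M$ and $\|H_pa\|\le\epsilon$. Applying $\Pi_1(S)$ to (C.3) removes the last two terms and leaves $\int x^h\Pi_1A^y\,d\mu$. Pairing this sequence with the coefficients of $\Pi_1A^y$ gives

$$\int(A^y)^2\,\Pi_1^2\,d\mu\le C\epsilon.\tag{C.4}$$

Apply Lemma 1 to $A^y/M$, with $\sigma$ proportional to $\Pi_1^2\mu$. For every $\tau>0$, we get $|A^y|\le C_\tau\epsilon^{u(\lambda)/2-\tau}$ near $\lambda$. This settles case (i). Cauchy's estimate then settles case (ii).

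For case (iii), apply $\Pi(S)$ to (C.3) and set $h=0$. Since $\rho\notin E$, inequality (C.4) bounds $|\int\Pi A^yd\mu|$ by $C\sqrt\epsilon$. Since $\Pi(\rho)\ne0$, it follows that $|A^v(\rho)+cA^y(\rho)|\le C\sqrt\epsilon$. As $u(\rho)<1$, the bound for $A^y(\rho)$ transfers to $A^v(\rho)$.

*Lower bound.* Apply Lemma 2 with $\sigma$ proportional to $\Pi^2\mu$. Take $k=0$ in cases (i) and (iii), and set

$$A^y(\zeta)=c_0\,\zeta^k\,\Pi(\zeta)^2B_n(\zeta),\qquad A^v\equiv-cA^y(\rho).$$

A small fixed $c_0>0$ ensures $\|a\|\le M$ for all $n$. The last two terms of (C.3) vanish, so $\|H_pa\|\le C\delta_n^2$ by Lemma 2(i).

In each case, the target is a fixed nonzero multiple of $B_n(\lambda)$, and we may change the sign of $a$ to make it positive. Choose the smallest $n$ with $C\delta_n^2\le\epsilon$. By Lemma 2(iii), $\delta_n=\epsilon^{1/2+o(1)}$. Lemma 2(ii) then gives $\omega(q;\epsilon)\ge\epsilon^{u(\lambda)/2+o(1)}$.

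The statement about the minimax rate follows from Theorem 4. ∎

### D Verification for the Industry Model

**Assumption 2.** In model (1), take $Z=(x,K)$. Let $\mathcal B$ consist of the functions $\varphi=\varphi_0(x)+\varphi_1(x)K$ with $\varphi_0$ and $\varphi_1$ continuous. Then (2) holds exactly, with

$$P\varphi=\varphi_0+x\varphi_1K,\qquad D_k\varphi=\varphi_1(x)(\beta x)^kb(x)^\top.$$

Decisions are recursive, with $\mathcal K$ equal to multiplication by $\beta x$. The functions $(\beta x)^kb^y(x)$ span a dense subspace of the continuous functions, so the spanning condition of Proposition 1 holds.

**Assumption 3.** For a sector with type distribution $\nu_j$ and outcome $K$,

$$R_{j,k}(\zeta)=\int\frac{\zeta(\beta x)^kb(x)}{\zeta-x}\,d\nu_j(x),\qquad F_{J_j(v,0)}(\zeta)=\frac\zeta{\zeta-\rho}\int\frac{b^v(x)\,d\nu_j(x)}{(1-\beta\rho x)(\zeta-x)}.$$

The Cauchy transform of a positive measure on the line is rational only if the measure has finite support. Suppose the $\nu_j$ have infinite supports lying in disjoint compact intervals. Take $\Sigma$ to be the union of these intervals and $\{\rho\}$. Take $\Delta_j$ to be a disc that contains the $j$th interval, whose closure misses the others, and whose boundary lies in $\Omega$. Then Assumption 3 holds. DGP 3 is the case $d=1$.

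In DGP 2, $R_1$ is meromorphic on $\mathbb D$ and $\Theta^y(0)=0$. Equation (A.2) then makes $F_y$ rational, so $y$ has finite order.

**Assumption 5.** Let $d=1$, $b^v=b^y$ and $\gamma=-\kappa<0$. Let $\nu$ have a positive density on an interval $E\subset(0,1)$, and let $\max E<\rho<1$. Put $\mathsf A=S^*+\beta S$ and $s(x)=1/x+\beta x$. Since $SS^*=I$,

$$(I-\beta xS)(I-xS^*)=x\{s(x)-\mathsf A\}.$$

Therefore

$$J(v,y)=\psi(\mathsf A)(v+y),\qquad\psi(s)=\int\frac{b^y(x)/x}{s(x)-s}\,d\nu(x).$$

For $r\in(\rho,1)$, the norm of $\mathsf A$ on $\ell_r^2$ is at most $s(r)<\min s(E)$. On the disc of that radius, $\operatorname{Re}\psi>0$. So every $\gamma<0$ belongs to $\Gamma$, and

$$y=-\kappa\psi_\kappa(\mathsf A)v,\qquad\psi_\kappa=\frac{\psi}{1+\kappa\psi}.$$

We have $\operatorname{Im}\psi_\kappa=\operatorname{Im}\psi/|1+\kappa\psi|^2$ and $\psi_\kappa(s)=O(1/|s|)$ at infinity. By the Herglotz representation, $\psi_\kappa$ is the Stieltjes transform of a finite positive measure. Its density is positive almost everywhere on $s(E)$, because $\psi$ has finite boundary values with positive imaginary part almost everywhere there.

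To the left of $s(E)$, the function $\psi$ is positive. To the right, it is strictly increasing. So outside $s(E)$ the measure consists of at most one atom, which lies to the right.

Changing variables to $x$ gives a measure $\tilde\nu$ on $E\cup\{x_0\}$, with $0<x_0<\min E$, such that

$$y_h=\kappa\int\frac{x}{1-\beta\rho x}\cdot\frac{x^{h+1}-\rho^{h+1}}{\rho-x}\,d\tilde\nu(x).$$

This is Assumption 5, with $c<0$ and $e_h$ a multiple of $x_0^h$. In this economy, (6) and Theorem 5 therefore hold for every $\gamma<0$, with no exceptional values.
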